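# The Entropy Cost of Spectral Alignment in Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nyström measures spectral alignment by the commutator of backward sensitivity with weight covariance, and by the commutator of the average gradient outer product (AGOP) with the neural feature matrix (NFM). We ask how much phase volume training must contract to make these commutators small, and whether gradient flow contracts that much.

At width $m$, reducing the normalized internal commutator of an interior layer to $\varepsilon<1$ costs at least $m(\varepsilon-1-\log\varepsilon)-o(m)$ in entropy relative to the Gaussian initialization. The cost adds over layers and over sensitivity directions, and the rate is sharp. For smooth activations, the entropy that gradient flow supplies per neuron is controlled by the time integral of the root risk, even in the feature-learning regime.

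Consequently, when the root risk has an integrable majorant, as under a Polyak–Łojasiewicz inequality, both commutators retain the largest possible order for all time. No buffered localized energy then decays unless its selected subspace loses its sensitivity. For ReLU networks we prove a polynomial lower bound by a different argument, valid for arbitrary step sizes.

## 1. Introduction

The Neural Feature Ansatz [12] predicts that training makes the NFM $N_\ell=W_\ell^\top W_\ell$ proportional to a power of the layerwise AGOP $\mathcal S_\ell$. Nyström [11] studies the weaker requirement that the two matrices commute. He traces it to the backward sensitivity $Q_\ell$ and the covariance $P_\ell=W_\ell W_\ell^\top$ through the identity
$$
[\mathcal S_\ell,N_\ell]=W_\ell^\top[Q_\ell,P_\ell]W_\ell. \tag{1.1}
$$
He then proves that selected spectral blocks of $Q_\ell$ decay under a Polyak–Łojasiewicz (PL) inequality, combined with either an error bound or a damping hypothesis. In his example of damping, $Q_\ell$ itself collapses to zero. He leaves open when damping can occur without collapse.

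We approach the subject from the opposite side. Aligned networks form a thin set, so a training map that brings most random initializations close to it must compress volume. This suggests the question of the paper:

> *What does alignment cost in phase volume, and can gradient flow pay for it?*

The question is not perturbative. In the maximal-update parametrization ($\mu$P) [19], hidden matrices move by order one in operator norm and can develop outlying singular values. The sensitivity could conceivably migrate into the outlying eigenspaces and commute with the covariance there. Indeed, on a fixed sample, exactly aligned networks lie within bounded distance of the initialization (Proposition 3.1).

The cost turns out to be explicit. Put
$$
\varepsilon_\ell=\frac{\|[Q_\ell,P_\ell]\|_F}{\sqrt2\,\|Q_\ell\|_F},\qquad
\operatorname{sr}(Q_\ell)=\frac{\|Q_\ell\|_F^2}{\|Q_\ell\|_{\rm op}^2},\qquad
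I(\varepsilon)=\begin{cases}\varepsilon-1-\log\varepsilon,&\varepsilon\le1,\\0,&\varepsilon\ge1.\end{cases} \tag{1.2}
$$
For samples of size $o(m)$, the networks with $\sum_\ell\operatorname{sr}(Q_\ell)I(\varepsilon_\ell)\ge h$ have Gaussian measure about $e^{-mh}$ or less. Up to time $t$, gradient flow with bounded weights contracts Gaussian measure by at most
$$
\exp\Bigl(Ct+C\omega m\int_0^t\sqrt{\mathcal R(s)}\,ds\Bigr). \tag{1.3}
$$
Here $\mathcal R$ is the risk and $\omega$ is the strength of feature learning, which is of order one in $\mu$P.

Comparing the two quantities shows that alignment is paid for by residual error. A network that fits its data quickly has a bounded budget per neuron. Thus the PL inequality, which is an ingredient of the decay theorems in [11], *prevents* decay at large width.

### 1.1. Principal contributions

1. We prove a finite-width entropy inequality for alignment, for every depth and every Lipschitz activation. Its rate function and its additivity over layers are sharp (Theorem 4.1).
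2. We show that confining a sensitivity vector to part of the covariance spectrum has unbounded cost per neuron (Theorem 5.1).
3. For smooth activations we derive a speed limit for alignment. With a bounded budget, only boundedly many sensitivity directions can align (Theorem 6.1).
4. Our main result, Theorem 6.2, gives width-independent lower bounds, up to a vanishing error, for the internal and feature-side commutators and their buffered localizations. It holds for all times, for arbitrary data distributions and for every bounded $\omega$, whenever the root risk has an integrable majorant.
5. For ReLU networks with non-sparse activations, we bound the AGOP–NFM commutator below by a negative power of the training length, times the square of the accumulated weight-decay factor (Theorem 7.1).

### 1.2. Organization of the paper

Section 2 discusses earlier work, and Section 3 fixes the setting. Sections 4 and 5 contain the static estimates. Section 6 transfers them to gradient flow, and Section 7 treats ReLU networks. Section 8 records the scope of the results.

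## 2. Relation to existing work

The commutators, the identity (1.1) and the buffered energies are from [11]. That paper shows, through small examples and experiments, that decreasing risk need not produce alignment. Tansley, Massart and Cartis [15] prove the Neural Feature Ansatz for deep linear networks under balanced initialization or weight decay, and they construct nonlinear counterexamples. Other accounts of the ansatz and its limitations appear in [2, 4]. A different commutator obstruction is studied in [18], and [20] proposes a noise-induced drive toward commutation in function space. We know of no earlier lower bound on the commutators (1.1) for randomly initialized nonlinear networks trained in the feature-learning regime.

The closest description of trained spectra is that of Lauditi, Pehlevan and Bordelon [10]. Using dynamical mean-field theory over a fixed number of steps, they find a Marchenko–Pastur bulk together with learned outliers. Our results concern the position of the sensitivity relative to that spectrum. They need no limiting dynamics and are uniform in time.

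Several of our tools have precedents. Liouville's formula was used to track the density of trained weights by Clerico et al. [6], for generalization bounds. Rubin, Davidovich and Ringel [13] bound Bayesian sample complexity by the prior probability that the output correlates with the target. Tsipory et al. [16] use a thermodynamic argument to keep the tangent kernel nondegenerate during training. The chi variables of Section 4 are those of the bidiagonal Wishart model [7], and the function $I$ is familiar from spectral sum rules [9]. Theorem 5.1 is modelled on the no-gaps delocalization of Rudelson and Vershynin [14]. The counting step in Section 7 is in the spirit of Efron's identity for random convex hulls [8].

## 3. Preliminaries

### 3.1. Networks and operators

Fix a depth $L\ge3$ and a Lipschitz activation $\sigma$, with a bounded measurable choice of $\sigma'$. All hidden widths equal $m$, and inputs lie in the unit ball of $\mathbb R^d$, where $d\le m$. Set
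$$
a_0=x,\qquad z_\ell=W_\ell a_\ell,\qquad a_{\ell+1}=\sigma(z_\ell),\qquad F=z_{L-1}\in\mathbb R .
$$
The output sensitivities are $\delta_{L-1}=1$ and $\delta_\ell=D_\ell W_{\ell+1}^\top\delta_{\ell+1}$, where $D_\ell=\operatorname{diag}\sigma'(z_\ell)$. Given a probability measure $\nu$ on the inputs, called the *diagnostic measure*, define
$$
Q_\ell=\int\delta_\ell\delta_\ell^\top\,d\nu,\qquad \mathcal S_\ell=W_\ell^\top Q_\ell W_\ell,\qquad P_\ell=W_\ell W_\ell^\top,\qquad N_\ell=W_\ell^\top W_\ell .
$$
We study the *interior* layers $1\le\ell\le L-2$, whose matrices are $m\times m$. If $\Pi^{(k)}$ projects onto $k$ leading eigenvectors of $P_\ell$, the buffered energy of [11] is
$$
\mathcal G_{Q,\ell}^{(k,\beta)}=\|\Pi^{(k)}Q_\ell\Pi^{(k+\beta),\perp}\|_F^2 .
$$

Let $\mathbb G$ be the law under which all weights are independent centered Gaussians, with variance $1$ in $W_0$ and $1/m$ in the other layers. A constant gain in the latter, as in He initialization, can be absorbed into $\sigma$. We write $|\cdot|$ for the Euclidean norm.

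We use the following standard facts [1, 3, 17].

- **(F1)** An $m\times p$ matrix with $p\le m$ and independent $N(0,1/m)$ entries has operator norm above $2+s$ with probability at most $e^{-ms^2/2}$. Also $\mathbb P(\chi_k^2\le uk)\le(eu)^{k/2}$. For $c\le1$, the unit sphere of $\mathbb R^q$ has a $c$-net with at most $(3/c)^q$ points.
- **(F2)** For $p=m$, the empirical law of the singular values converges in probability to the density $\pi^{-1}\sqrt{4-s^2}$ on $[0,2]$.
- **(F3)** The vector of ordered singular values is $1$-Lipschitz for the Frobenius norm. For symmetric matrices, $\|\phi(A)-\phi(B)\|_F\le\operatorname{Lip}(\phi)\|A-B\|_F$.

### 3.2. Weights unseen by the forward pass

Suppose that $\nu$ is supported on $n\le m/2$ points. For each interior $\ell$, choose an orthogonal matrix $[E_\ell\ E_\ell']$ such that the $n$ columns of $E_\ell$ span a space containing the sample activations $a_\ell(x)$. The choice is made measurably as a function of those activations. Put
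$$
Y_\ell=W_\ell E_\ell,\qquad G_\ell=W_\ell E'_\ell,\qquad\text{so that}\qquad P_\ell=Y_\ell Y_\ell^\top+G_\ell G_\ell^\top .
$$

**Lemma 3.1.** *Under $\mathbb G$, the matrices $W_0$, $W_{L-1}$ and all $Y_j$, $G_j$ are independent, and $Y_j,G_j$ have independent $N(0,1/m)$ entries. The operator $Q_\ell$ is a function of $W_0$, $W_{L-1}$, the $Y_j$, and the $G_j$ with $j>\ell$.*

*Proof.* The frame $[E_j\ E_j']$ depends only on earlier layers. Conditionally on those layers, $[Y_j\ G_j]$ therefore has the same law as $W_j$, which proves independence.

On the sample, $z_j=Y_jE_j^\top a_j$. By induction, the forward pass, the gates and the frames do not involve any $G_j$. Finally, $\delta_\ell$ is built from the gates and the matrices $W_j$ with $j>\ell$. ∎

The next proposition shows that a bound on the distance travelled cannot exclude alignment.

**Proposition 3.1.** *Let $\nu$ be as above, and suppose that $\|W_\ell\|_{\rm op}\le M$ in every interior layer. One can perturb each interior matrix, with rank at most $2n$ and operator norm at most $5M$, so that the forward pass on the sample is unchanged and $[Q_\ell,P_\ell]=0$ in every interior layer.*

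*Proof.* We alter only the $G_\ell$, in decreasing order of $\ell$. By Lemma 3.1, the operator $Q_\ell$ is already fixed when we reach layer $\ell$. Drop the index, let $\Pi$ project onto $\operatorname{Ran}Q$, and choose an $(m-n)\times m$ matrix $O$ with $O^\top O=\Pi$. Set $R=(2M^2\Pi-\Pi YY^\top\Pi)^{1/2}$ and
$$
G'=(R-\Pi^\perp YY^\top R^\dagger)O^\top+\Pi^\perp G(\mathrm{Id}-OO^\top).
$$
Then $G'G'^\top\Pi=G'OR=2M^2\Pi-YY^\top\Pi$. The new covariance thus satisfies $P'Q=2M^2Q=QP'$. The rank and norm bounds follow from $\|R^\dagger\|_{\rm op}\le1/M$ and
$$
G'-G=(R-\Pi^\perp YY^\top R^\dagger-\Pi^\perp GO)O^\top-\Pi G .\qquad∎
$$

## 4. The entropy cost of internal alignment

### 4.1. A small-ball estimate

Let $A$ and $B$ be symmetric. Let $v_1,\dots,v_r$ be an orthonormal eigenbasis of $U=\operatorname{Ran}A$, with eigenvalues $q_j$. Retaining only the two blocks of $[A,B]$ that connect $U$ with $U^\perp$ gives
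$$
\|[A,B]\|_F^2\ge2\sum_jq_j^2\operatorname{dist}(Bv_j,U)^2. \tag{4.1}
$$
The following lemma controls these distances one at a time.

**Lemma 4.1.** *Fix a symmetric $m\times m$ matrix $B$ and orthonormal vectors $v_1,\dots,v_r$ with span $U$. Let $G$ be $m\times p$ with independent $N(0,1/m)$ entries, and put*
$$
d_j=\operatorname{dist}\bigl((B+GG^\top)v_j,\,U\bigr).
$$
*Let $1\le\kappa\le\kappa'$ be integers with $\kappa\le p-r-1$ and $\kappa'\le m-r-2$. Then, for $0<\varepsilon\le1$,*
$$
\mathbb P\bigl(md_j\le\varepsilon\sqrt{\kappa\kappa'}\ \big|\ d_1,\dots,d_{j-1}\bigr)\le e^{-\kappa I(\varepsilon)}. \tag{4.2}
$$

*Proof.* The vectors $y_j=G^\top v_j$ and the matrix $H=\Pi_{U^\perp}G$ are independent Gaussians, and
$$
d_j=|\Pi_{U^\perp}Bv_j+Hy_j|.
$$
Condition on $y_i$ and $Hy_i$ for $i<j$. The component $y_j^\perp$ of $y_j$ orthogonal to its predecessors has length distributed as $\chi_{p-j+1}/\sqrt m$. Given also $y_j$, the vector $Hy_j^\perp$ is a centered isotropic Gaussian in $U^\perp$ with coordinate variance $|y_j^\perp|^2/m$, and the other terms in $d_j$ are fixed.

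Translating a centered ball cannot increase its Gaussian measure. Hence $md_j$ conditionally dominates the product $\chi_{\kappa+2}\chi_{\kappa'+2}$ of independent chi variables.

Convexity of $\log\Gamma$ gives $(\log\Gamma)'(u+1)\ge\log u$. For $0\le s<\kappa/2$, it follows that
$$
\log\mathbb E\Bigl(\frac{\chi^2_{\kappa+2}}\kappa\Bigr)^{-s}
=\log\frac{(\kappa/2)^s\,\Gamma(\kappa/2+1-s)}{\Gamma(\kappa/2+1)}
\le-\int_0^s\log\Bigl(1-\frac{2u}\kappa\Bigr)du .
$$
The right side decreases in $\kappa$, so it also bounds the corresponding quantity for $\kappa'$. Apply Markov's inequality with $s=\kappa(1-\varepsilon)/2$. The logarithm of the probability in (4.2) is then at most
$$
\kappa(1-\varepsilon)\log\varepsilon-\kappa\int_\varepsilon^1\log u\,du=-\kappa I(\varepsilon).\qquad∎
$$

### 4.2. Additivity over layers and directions

Let $\nu$ be supported on $n$ points, and assume $\kappa:=m-2n-2\ge1$. Choose an orthonormal eigenbasis $(v_{\ell,j})_j$ of $\operatorname{Ran}Q_\ell$ as a measurable function of $Q_\ell$. Define the *alignment cost*
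$$
\mathcal J(W)=\sum_{\ell=1}^{L-2}\sum_jI\Bigl(\frac m\kappa\,d_{\ell,j}\Bigr),\qquad d_{\ell,j}=\operatorname{dist}(P_\ell v_{\ell,j},\operatorname{Ran}Q_\ell).
$$
Layers with $Q_\ell=0$ are omitted from all sums.

**Theorem 4.1.** *Every network satisfies*
$$
\sum_{\ell=1}^{L-2}\operatorname{sr}(Q_\ell)\,I\Bigl(\frac m\kappa\,\varepsilon_\ell\Bigr)\le\mathcal J. \tag{4.3}
$$
*For $0<\vartheta<1$,*
$$
\mathbb E_{\mathbb G}\,e^{\vartheta\kappa\mathcal J}\le(1-\vartheta)^{-nL}. \tag{4.4}
$$
*Consequently, every probability law $\mathbb P$ on the weights satisfies*
$$
\mathrm{KL}(\mathbb P\,\|\,\mathbb G)\ge\vartheta\kappa\,\mathbb E_{\mathbb P}\mathcal J-nL\log\frac1{1-\vartheta}. \tag{4.5}
$$

*Proof.* By (4.1), $\varepsilon_\ell^2\ge\sum_jw_jd_{\ell,j}^2$, where the weights $w_j=q_j^2/\|Q_\ell\|_F^2$ sum to one and are at most $1/\operatorname{sr}(Q_\ell)$. The function $u\mapsto I(\sqrt u)$ is convex and nonincreasing, so Jensen's inequality gives (4.3).

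Next, condition on $W_0$, $W_{L-1}$, all $Y_j$, and the $G_j$ with $j>\ell$. By Lemma 3.1, this fixes $Q_\ell$ and the contributions to $\mathcal J$ of all later layers, while $G_\ell$ remains Gaussian. Apply Lemma 4.1 with $B=Y_\ell Y_\ell^\top$, $p=m-n$ and $\kappa'=\kappa$. Given its predecessors, each variable $\xi_j=\kappa I(md_{\ell,j}/\kappa)$ satisfies $\mathbb P(\xi_j\ge u)\le e^{-u}$. The conditional expectation of $e^{\vartheta\xi_j}$ is therefore at most $(1-\vartheta)^{-1}$.

There are at most $n$ such variables in each layer. Integrating out $G_1,G_2,\dots,G_{L-2}$ in this order proves (4.4). Finally, (4.5) follows from the entropy inequality $\mathbb E_{\mathbb P}f\le\mathrm{KL}(\mathbb P\|\mathbb G)+\log\mathbb E_{\mathbb G}e^f$. ∎

**Remark 4.1 (Sharpness).** If $n=o(m)$, one may let $\vartheta\to1$ slowly, and (4.5) becomes
$$
\mathrm{KL}(\mathbb P\,\|\,\mathbb G)\ge(1-o(1))\,m\,\mathbb E_{\mathbb P}\mathcal J-o(m).
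$$
For $\sigma(z)=z$, the operator $Q_\ell$ has rank one and depends only on later layers. Under $\mathbb G$, the $\varepsilon_\ell$ are then independent with law $\chi_m\chi_{m-1}/m$. By Cramér's theorem, $\mathbb P(\chi_m^2\le sm)=e^{-mI(s)/2+o(m)}$. Hence, for fixed $s_\ell\in(0,1]$, conditioning $\mathbb G$ on $\{\varepsilon_\ell\le s_\ell\text{ for all }\ell\}$ costs at most $m\sum_\ell I(s_\ell)+o(m)$. Neither the function $I$ nor the sum over layers can be improved in general.

## 5. Spectral delocalization of the sensitivity

The localized and feature-side energies require information about where the sensitivity lies in the covariance spectrum. The essential feature of the next theorem is that the exponent $h$ can be made arbitrarily large.

**Theorem 5.1.** *For $0<\alpha\le1$ and $M,h\ge1$, there is $c=c(\alpha,M,h)>0$ with the following property. Let $\nu$ be supported on $n\le\alpha m/4$ points, and let $\ell$ be interior. Outside a set of $\mathbb G$-measure at most $3e^{-hm}$, the bound $\|W_\ell\|_{\rm op}\le M$ implies*
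$$
|\Pi v|\ge c|v|\qquad\text{for all }v\in\operatorname{Ran}Q_\ell, \tag{5.1}
$$
*for every spectral projector $\Pi$ of $P_\ell$ associated with at least $\alpha m$ eigenvalues, all at least $M^{-2}$.*

*Proof.* Condition on the other layers and drop the index. Then $E$ is fixed and $Q$ is a function of $Y=WE$. Choose an $n$-dimensional subspace $T=T(Y)$ orthogonal to $\operatorname{Ran}Y$, such that
$$
\operatorname{Ran}Q\subset\operatorname{Ran}Y\oplus T.
$$
Realize $W=U\Sigma V^\top$, where $\Sigma$ is the diagonal matrix of singular values, $U$ and $V$ are Haar orthogonal, and the three factors are independent.

We first identify the law of $\mathcal V=U^\top(\operatorname{Ran}Y\oplus T)$ given $\Sigma$. The first summand is $\Sigma\operatorname{Ran}(V^\top E)$, and $\operatorname{Ran}(V^\top E)$ is a uniform $n$-dimensional subspace. Given $(\Sigma,V,Y)$, the matrix $U^\top$ maps $(\operatorname{Ran}Y)^\perp$ onto the orthogonal complement of the first summand by a uniform random isometry. Thus $U^\top T$ is uniform in that complement. It follows that $\mathcal V$ has the law of the range of
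$$
H=[\Sigma\Gamma_1\ \ \Gamma_2],
$$
where $\Gamma_1,\Gamma_2$ are independent $m\times n$ matrices with independent $N(0,1/m)$ entries.

Fix $\Sigma$ with $\|\Sigma\|_{\rm op}\le M$. Put $K=2M(2+\sqrt{2h})$ and $k=\lceil\alpha m\rceil$. By (F1), $\|H\|_{\rm op}\le K$ except with probability $2e^{-hm}$.

Suppose that $\|H\|_{\rm op}\le K$ and that some vector in $\operatorname{Ran}H$ violates the coordinate form of (5.1). Then there are a set $S$ of $k$ indices with $\Sigma_{jj}\ge1/M$, and a point $y$ of a fixed $c$-net of the unit sphere in $\mathbb R^{2n}$, such that
$$
|(Hy)_S|\le2cK.
$$
For fixed $S$ and $y$, the coordinates of $(Hy)_S$ are independent centered Gaussians with variances at least $1/(M^2m)$. By (F1) and $2n\le k/2$, the total probability of these events is at most
$$
2^m\Bigl(\frac3c\Bigr)^{2n}\Bigl(\frac{4ec^2K^2M^2}\alpha\Bigr)^{k/2}\le2^m\Bigl(\frac{12ecK^2M^2}\alpha\Bigr)^{k/2}.
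$$
The choice $c=\alpha e^{-2(h+1)/\alpha}/(12eK^2M^2)$ makes this at most $e^{-hm}$. ∎

## 6. Phase volume and persistence of misalignment

### 6.1. The contraction available to gradient flow

Throughout this section, $\sigma\in C^2$ has bounded first and second derivatives. Examples are tanh, softplus, GELU and SiLU. Put $\theta_0=W_0$ and $\theta_\ell=\sqrt m\,W_\ell$ for $\ell\ge1$, so that $\mathbb G$ is the standard Gaussian measure in $\theta$.

Let $\mu$ be any training distribution on the unit ball, and let $\|f_*\|_{L^2(\mu)}\le1$. We consider
$$
\mathcal R=\frac12\int\Bigl(\frac F\gamma-f_*\Bigr)^2d\mu,\qquad
\dot\theta_\ell=-\gamma^2\eta_\ell\nabla_{\theta_\ell}\mathcal R,\qquad\theta(0)\sim\mathbb G, \tag{6.1}
$$
where $\gamma=\omega\sqrt m$ and $0\le\eta_\ell\le1$. With all $\eta_\ell=1$, a fixed $\omega>0$ gives $\mu$P, and $\gamma=1$ gives the neural tangent scaling. Unweighted gradient flow in $W$, as in [11], is the case $\gamma=1$, $\eta_0=1/m$, $\eta_\ell=1$ for $\ell\ge1$, after a change of time.

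Since $|\dot\theta|^2\le-\gamma^2\dot{\mathcal R}$, the flow exists for all positive times, and
$$
|\theta(t)-\theta(s)|\le\gamma\sqrt{(t-s)\,\mathcal R(s)},\qquad s\le t. \tag{6.2}
$$
For $M\ge1$, let
$$
\mathcal B_M=\{\theta:\|\theta_\ell\|_{\rm op}\le M\sqrt m\text{ for all }\ell\}.
$$
By (F1), $\mathbb G(\mathcal B_3)\to1$. Until the end of Section 6.2, constants $C$ depend only on $L$, $\sigma$ and $M$, and they are polynomial in $M$.

**Lemma 6.1.** *On $\mathcal B_M$, uniformly in $x$ and $\ell$,*
$$
|\delta_\ell|+\|\nabla_{\theta_\ell}F\|_F\le C,\qquad|\langle\theta_\ell,\nabla_{\theta_\ell}F\rangle|+|\Delta_{\theta_\ell}F|\le C\sqrt m,
$$
*where $\Delta$ is the Laplacian. For interior $\ell$, the matrices $Q_\ell,\mathcal S_\ell,P_\ell,N_\ell$ are $C$-Lipschitz functions of $\theta\in\mathcal B_M$ in Frobenius norm.*

*Proof.* Write $z_\ell=\theta_\ell\hat a_\ell$, where $\hat a_0=x$ and $\hat a_\ell=a_\ell/\sqrt m$ for $\ell\geq1$. The forward and backward recursions give $|\hat a_\ell|+|\delta_\ell|\le C$ and $|z_\ell|\le C\sqrt m$. The first-order bounds follow from
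$$
\nabla_{\theta_\ell}F=\delta_\ell\hat a_\ell^\top,\qquad\langle\theta_\ell,\nabla_{\theta_\ell}F\rangle=\langle\delta_\ell,z_\ell\rangle .
$$
Put $g_j=W_{j+1}^\top\delta_{j+1}$ and $T_j=\partial z_j/\partial z_\ell$. The chain rule gives
$$
\Delta_{\theta_\ell}F=|\hat a_\ell|^2\sum_{j=\ell}^{L-2}\operatorname{tr}\Bigl(T_j^\top\operatorname{diag}\bigl(\sigma''(z_j)\odot g_j\bigr)T_j\Bigr).
$$
Since $\|T_j\|_{\rm op}\le C$, each trace is at most $C\|g_j\|_1\le C\sqrt m$ in absolute value.

For two points of $\mathcal B_M$, forward induction gives $|z_\ell-z_\ell'|\le C|\theta-\theta'|$, and hence $\|D_\ell-D_\ell'\|_{\rm op}\le C|\theta-\theta'|$. Backward induction then gives $|\delta_\ell-\delta_\ell'|\le C|\theta-\theta'|$. The Lipschitz assertions follow from the definitions. ∎

Let $\mathcal T(t,M,\Lambda)$ be the event that the trajectory remains in $\mathcal B_M$ on $[0,t]$ and that $\int_0^t\sqrt{\mathcal R}\,ds\le\Lambda$.

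**Lemma 6.2.** *For every Borel set $\mathcal A$ of weights,*
$$
\mathbb P\bigl(\mathcal T(t,M,\Lambda),\ \theta(t)\in\mathcal A\bigr)\le e^{C(t+\omega m\Lambda)}\,\mathbb G(\mathcal A). \tag{6.3}
$$

*Proof.* Let $X$ be the vector field in (6.1), and put $r=F/\gamma-f_*$. The divergence of $X$ with respect to $\mathbb G$ is
$$
\operatorname{div}X-\langle\theta,X\rangle=-\sum_\ell\eta_\ell\int\Bigl(\|\nabla_{\theta_\ell}F\|_F^2+\gamma r\bigl(\Delta_{\theta_\ell}F-\langle\theta_\ell,\nabla_{\theta_\ell}F\rangle\bigr)\Bigr)d\mu .
$$
By Lemma 6.1, this is at least $-C(1+\omega m\sqrt{\mathcal R})$ on $\mathcal B_M$.

The flow map $\Phi_t$ is a $C^1$ diffeomorphism onto its image. Let $\Omega$ be the set of initial points in the event on the left of (6.3). Liouville's formula gives
$$
\mathbb G(\mathcal A)\ge\mathbb G(\Phi_t\Omega)=\int_\Omega\exp\Bigl(\int_0^t\bigl(\operatorname{div}X-\langle\theta,X\rangle\bigr)\circ\Phi_s\,ds\Bigr)d\mathbb G\ge e^{-C(t+\omega m\Lambda)}\,\mathbb G(\Omega).\qquad∎
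$$

Although the network has order $m^2$ parameters, the exponent in (6.3) is only of order $m$. This is the scale of Theorems 4.1 and 5.1.

### 6.2. A speed limit

**Theorem 6.1.** *Let $\nu$ be supported on $n\le m/8$ points, and fix $t,M,\Lambda$. On $\mathcal T(t,M,\Lambda)$, outside an event of probability at most $e^{-\sqrt m}$,*
$$
\sum_{\ell=1}^{L-2}\operatorname{sr}(Q_\ell(t))\,I\Bigl(\frac m\kappa\,\varepsilon_\ell(t)\Bigr)\le\mathcal J(W(t))\le C\Bigl(\omega\Lambda+\frac{t+n+\sqrt m}m\Bigr). \tag{6.4}
$$

*Proof.* Here $\kappa\ge m/2$. Taking $\vartheta=1/2$ in (4.4) gives $\mathbb G(\mathcal J\ge h)\le2^{nL}e^{-mh/4}$. Insert this in (6.3), choose $h$ equal to the right side of (6.4), and use (4.3). ∎

**Remark 6.1.** Alignment is necessarily selective. Each basis vector $v_{\ell,j}$ with $|P_\ell v_{\ell,j}-\lambda v_{\ell,j}|\le1/4$ for some $\lambda$ contributes at least $I(1/2)$ to $\mathcal J$. For $t\le m$, the whole network therefore has at most $C(1+\omega\Lambda)$ such vectors, even if the operators $Q_\ell$ have rank proportional to $m$.

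**Remark 6.2.** At a fixed time, no assumption on the trajectory is needed. For $\omega=1$, with probability tending to one, $\mathcal R(0)\le1$ and $\theta(0)\in\mathcal B_3$. By (6.2), the event $\mathcal T(t,3+\sqrt t,t)$ then holds. Since $I(\varepsilon)\ge\log(1/\varepsilon)-1$, we obtain
$$
\varepsilon_\ell(t)\ge\exp\bigl(-C_0(1+t)^{C_0}\bigr),\qquad C_0=C_0(L,\sigma).
$$

### 6.3. Lower bounds for all time

We now remove the restrictions on the time and on the diagnostic measure. In particular, $\nu=\mu$ may be a population distribution.

Fix $\omega_*<\infty$ and a nonincreasing integrable function $\rho:[0,\infty)\to(0,\infty)$. Let
$$
\mathcal E=\bigl\{\sqrt{\mathcal R(t)}\le\rho(t)\text{ for all }t\ge0\bigr\}.
$$
For example, any width-independent bound $\mathcal R(t)\le R_0(1+t)^{-q}$ with $q>2$ is of this form.

**Theorem 6.2.** *Let $J$ be a nonempty open interval with closure in $(0,4)$. There are $c,C>0$, depending only on $L,\sigma,\omega_*,\rho$ and $J$, for which the following holds with*
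$$
\tau_m=C\Bigl(m^{-1/2}+\sup_{s\ge m}s\rho(s)\Bigr)\longrightarrow0 .
$$
*Let $0<\omega\le\omega_*$, and let $\mu$ and $\nu$ be arbitrary. On $\mathcal E$, outside an event whose probability tends to zero as $m\to\infty$, the estimates below hold simultaneously for all $t\in[0,\infty]$, all interior $\ell$, and both pairs*
$$
(A,B)=(Q_\ell(t),P_\ell(t)),\qquad(A,B)=(\mathcal S_\ell(t),N_\ell(t)).
$$

*(i) For every orthogonal projector $\Pi$,*
$$
\|\mathbf 1_J(B)A\Pi\|_F\ge c\|A\Pi\|_F-\tau_m .
$$

*(ii) The commutator satisfies*
$$
\|[A,B]\|_F\ge c\|A\|_F-\tau_m .
$$

*(iii) If $\Pi^{(k)}$ are leading spectral projectors of $B$ and $1\le k\le k+\beta\le m/2$, then*
$$
\|\Pi^{(k)}A\,\Pi^{(k+\beta),\perp}\|_F\ge c\|\Pi^{(k)}A\|_F-\tau_m .
$$

*Proof.* The constants $c$ and $C$, including the one in $\tau_m$, may change from line to line.

*Step 1: reduction to finitely many times.* Since $s\rho(s)\le2\int_{s/2}^\infty\rho$, the function $s\rho(s)$ is bounded and tends to zero. On $\mathcal E$, summing (6.2) over dyadic intervals gives
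$$
|\theta(t)-\theta(T)|\le4\gamma\,T^{-1/2}\sup_{s\ge T}s\rho(s),\qquad t\ge T>0. \tag{6.5}
$$
Thus $\theta(\infty)$ exists. Using (6.2) on $[0,1]$ as well, we obtain $|\theta(t)-\theta(0)|\le C\sqrt m$ for all $t$. In particular, for interior layers,
$$
\|W_\ell(t)-W_\ell(0)\|_F\le C. \tag{6.6}
$$
Let $\mathcal D=\{j/m^2:0\le j\le m^3\}$. By (6.2) for $t\le m$, and by (6.5) with $T=m$ for larger $t$, every $t\in[0,\infty]$ has a time $s\in\mathcal D$ with
$$
|\theta(t)-\theta(s)|\le\tau_m. \tag{6.7}
$$

*Step 2: persistence of the bulk.* Choose nonempty open intervals $J''\Subset J'\Subset J$. By (F1) and (F2), there is $\alpha=\alpha(J)>0$ such that, with probability tending to one, $\theta(0)\in\mathcal B_3$ and each interior $P_\ell(0)$ has at least $2\alpha m$ eigenvalues in $J''$. Let $\mathcal E'$ be the intersection of this event with $\mathcal E$.

By (6.6) and (F3), at any given time only a bounded number of the corresponding ordered eigenvalues lie outside $J'$. For large $m$, therefore, $P_\ell(t)$ always has at least $\alpha m$ eigenvalues in $J'$. Fix $M$ so that $M^{-2}\le\inf J$ and so that the trajectory stays in $\mathcal B_M$ on $\mathcal E'$.

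*Step 3: an auxiliary sample.* Draw $n=\lfloor\alpha m/4\rfloor$ independent points from $\nu$, independently of the initialization. Denote the resulting empirical operators by $\widehat Q_\ell$ and $\widehat{\mathcal S}_\ell$. These points play no role in training.

For each fixed sample, combine Theorem 5.1 with Lemma 6.2, taking $\Lambda=\int_0^\infty\rho$. The probability that $\mathcal E'$ holds while
$$
|\mathbf 1_{J'}(P_\ell(s))v|\ge c|v|\qquad\text{for all }v\in\operatorname{Ran}\widehat Q_\ell(s) \tag{6.8}
$$
fails for some $s\in\mathcal D$ and some interior $\ell$ is at most $3L(m^3+1)e^{(C_1-h)m}$. The constant $C_1$ does not depend on $h$. With $h=C_1+2$, this probability is at most $e^{-m}$ for large $m$.

By Fubini's theorem and Markov's inequality, we can discard initializations of probability at most $2e^{-m}$ so that the following holds. For each remaining initialization in $\mathcal E'$, the samples satisfying (6.8) at all grid times and layers have probability at least $1/2$.

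Fix such an initialization and a time $s\in\mathcal D$. Since $|\delta_\ell|\le C$, the expectation over samples satisfies
$$
\mathbb E\sum_\ell\|\widehat Q_\ell(s)-Q_\ell(s)\|_F^2\le C/n .
$$
With probability at least $3/4$, the sum is at most $4C/n$. Hence some sample satisfies both (6.8) and
$$
\|\widehat Q_\ell(s)-Q_\ell(s)\|_F+\|\widehat{\mathcal S}_\ell(s)-\mathcal S_\ell(s)\|_F\le Cm^{-1/2}. \tag{6.9}
$$
Every vector in $\operatorname{Ran}\widehat{\mathcal S}_\ell$ has the form $W_\ell^\top v$ with $v\in\operatorname{Ran}\widehat Q_\ell$, and
$$
|\mathbf 1_{J'}(N_\ell)W_\ell^\top v|=|W_\ell^\top\mathbf 1_{J'}(P_\ell)v|\ge cM^{-1}|v|\ge cM^{-2}|W_\ell^\top v| .
$$
Thus (6.8) also holds on the feature side, with a smaller constant.

*Step 4: proof of (i).* Choose a Lipschitz function $\phi$ with $\mathbf 1_{J'}\le\phi\le\mathbf 1_J$. Applying (6.8) column by column gives
$$
\|\phi(B(s))\widehat A(s)\Pi\|_F\ge c\|\widehat A(s)\Pi\|_F
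$$
for every orthogonal projector $\Pi$. By (6.7), (6.9), Lemma 6.1 and (F3), replacing $(\widehat A(s),B(s))$ by $(A(t),B(t))$ changes each side by at most $\tau_m$, uniformly in $\Pi$. Since $0\le\phi\le\mathbf 1_J$, this proves (i).

*Step 5: proof of (ii) and (iii).* Apply (i) to the intervals $(1/8,1/4)$ and $(2,3)$, and let $\Pi_1,\Pi_2$ be the corresponding spectral projectors of $B$. The intervals are more than one unit apart. Expanding in an eigenbasis of $B$ and using (i) twice gives
$$
\|[A,B]\|_F\ge\|\Pi_1A\Pi_2\|_F\ge c\|\Pi_2A\|_F-\tau_m\ge c^2\|A\|_F-2\tau_m .
$$

Finally, the law in (F2) gives mass at most $\sqrt2/\pi<1/2$ to $\{s^2\le1/2\}$. By the argument of Step 2, more than $m/2$ eigenvalues of $B$ exceed $1/4$ at all times, outside an event of vanishing probability. Therefore $\Pi_1\le\Pi^{(k+\beta),\perp}$, and (iii) follows from (i) with $\Pi=\Pi^{(k)}$ by transposition. ∎

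These bounds have the largest possible order. Indeed, $\|[A,B]\|_F\le2M^2\|A\|_F$, and the left side of (iii) is at most $\|\Pi^{(k)}A\|_F$.

Moreover, $[\mathcal S_\ell,N_\ell]=[\mathcal S_\ell-f(N_\ell),N_\ell]$ for every function $f$. After adjusting constants, (ii) therefore gives
$$
\inf_f\|\mathcal S_\ell-f(N_\ell)\|_F\ge c\|\mathcal S_\ell\|_F-\tau_m .
$$
So an exact feature ansatz cannot be recovered by first thresholding away the bulk of the NFM.

**Corollary 6.1.** *Fix $R_0,\lambda>0$ and let $\omega\le\omega_*$. Consider the event that $\mathcal R(0)\le R_0$ and that the PL inequality $-\dot{\mathcal R}\ge2\lambda\mathcal R$ holds along the trajectory. On this event, outside an event of vanishing probability, for every interior $\ell$ and all $k+\beta\le m/2$,*
$$
\lim_{t\to\infty}\mathcal G_{Q,\ell}^{(k,\beta)}(t)=0\quad\Longrightarrow\quad\limsup_{t\to\infty}\|\Pi^{(k)}Q_\ell(t)\|_F\le Cm^{-1/2}.
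$$

*Proof.* Apply Theorem 6.2(iii) with $\rho(t)=\sqrt{R_0}\,e^{-\lambda t}$. ∎

In this setting, the hypotheses of [11, Theorems 8.1 and 8.2], which force such decay, can hold only if the sensitivity collapses on the selected subspace.

**Remark 6.3.** The event $\mathcal E$ occurs for fixed $\omega>0$, by the usual continuation argument [5]. Let $\mu$ be uniform on $n$ points, and let $\eta_{L-1}=1$. Suppose that $\mathcal R(0)\le1$, that $\theta(0)\in\mathcal B_3$, and that the matrix $K$ with columns $\hat a_{L-1}(x_i)/\sqrt n$ initially satisfies $K^\top K\ge4s^2\mathrm{Id}$.

As long as $K^\top K\ge s^2\mathrm{Id}$, the last layer alone gives $-\dot{\mathcal R}\ge2s^2\mathcal R$. By (6.2) and (6.5), $K$ then moves by at most $C_s\omega$ when $\omega\le1$. So the PL inequality persists for every $\omega$ below a threshold independent of $m$. For larger $\omega$, decay of the risk is a hypothesis of Theorem 6.2.

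## 7. ReLU networks and silent neurons

For ReLU, the Laplacian estimate in Lemma 6.1 is unavailable. We show instead that a definite fraction of the neurons never fire, and that their weights retain enough randomness to prevent alignment.

Let $\sigma(z)=z_+$ with $\sigma'(0)=0$, and let $\mu=\nu$ be uniform on $x_1,\dots,x_n$. Starting from $\mathbb G$, consider
$$
W_j(s+1)=\zeta_sW_j(s)-\eta_{j,s}\nabla_{W_j}\mathcal R(W(s)), \tag{7.1}
$$
with arbitrary deterministic step sizes $\eta_{j,s}\ge0$ and decay factors $0<\zeta_s\le1$. Fix an interior layer $\ell$ and a number of steps $t$, and put $\zeta=\prod_{s<t}\zeta_s$.

For $0<b\le1$ and $\Theta\ge0$, let $\mathcal N(b,\Theta)$ be the event that the activations $a_{i,s}=a_\ell(x_i;W(s))$, $s\le t$, are nonzero and satisfy
$$
\|a_{i,s}\|_1\ge b\sqrt m\,|a_{i,s}|,\qquad\sum_{i=1}^n\sum_{s<t}\angle(a_{i,s},a_{i,s+1})\le\Theta .
$$
The first condition excludes extremely sparse activations. At initialization, the ratio $\|a\|_1/(\sqrt m|a|)$ tends to $\pi^{-1/2}$ for a nonzero input. The second condition is automatic with $\Theta=\pi nt/2$.

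**Theorem 7.1.** *Put $p=\frac14(n+\Theta)^{-2/b^2}$, and assume $pm\ge20n$. On $\mathcal N(b,\Theta)$, outside an event of probability at most $(n+1)2^{-\lfloor pm/4\rfloor}$,*
$$
\|[\mathcal S_\ell(t),N_\ell(t)]\|_F\ge c\,\zeta^2\,(n+\Theta)^{-5/b^2}\,\|\mathcal S_\ell(t)\|_F, \tag{7.2}
$$
*where $c>0$ is an absolute constant.*

*Proof.* Call a row of $W_\ell$ *silent* if its preactivation is nonpositive on every training point at every step $s\le t$. An inactive neuron contributes to neither the forward nor the backward pass, and its incoming row has zero gradient.

Induction on $s$ therefore gives the following deletion property. Train the network with a set $Z$ of these neurons removed, keeping all other initial weights and all training constants. Let
$$
\mathcal K^Z=\{w:\langle w,a^Z_{i,s}\rangle\le0\text{ for all }i\text{ and }s\le t\}
$$
be the polar cone of its activations. Then all rows in $Z$ are silent in the full network if and only if their initial values lie in $\mathcal K^Z$. In that case the two runs agree on their common weights, and the rows in $Z$ at time $t$ are $\zeta$ times their initial values.

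*Step 1: on $\mathcal N(b,\Theta)$, the cone $\mathcal K^\varnothing$ has Gaussian measure at least $p$.* Fix the trajectory, let $w$ be a standard Gaussian vector, and let $u\ge0$. Join consecutive normalized activations by geodesic arcs.

Along a great circle, the inner product with $w$ has the form $R\cos(\varphi-\varphi_0)$. Here $\varphi_0$ is uniform and independent of $R$, and $\mathbb P(R>u)=e^{-u^2/2}$. An arc of length $\lambda$ thus contains an upcrossing of level $u$ with probability $\lambda e^{-u^2/2}/(2\pi)$. Accounting also for the $n$ starting points, we obtain
$$
\mathbb P\bigl(\langle w,a_{i,s}\rangle>u|a_{i,s}|\text{ for some }i,s\bigr)\le\Bigl(\frac n2+\frac\Theta{2\pi}\Bigr)e^{-u^2/2}.
$$
For $u^2=2\log(n+\Theta)$, the complementary set $\Omega$ has measure at least $1/2$.

Let $v=ub^{-1}m^{-1/2}(1,\dots,1)^\top$. The activations are nonnegative, so $\langle v,a_{i,s}\rangle\ge u|a_{i,s}|$. Hence $\Omega-v\subset\mathcal K^\varnothing$. The Gaussian shift formula and the Cauchy–Schwarz inequality give
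$$
\mathbb P(w\in\Omega-v)\ge e^{-|v|^2}\,\mathbb P(w\in\Omega)^2\ge p .
$$

*Step 2: many rows are silent.* Put $k=\lfloor pm/4\rfloor$, and let $X$ be the number of silent rows. Add $k$ neurons to the layer, with independent incoming and outgoing weights of the same variances.

Suppose that $X\le k$ and that all new incoming rows lie in $\mathcal K^\varnothing$. By the deletion property, the enlarged network then has at most $2k$ silent rows, and they include all $k$ new ones. Its $m+k$ neurons are exchangeable, so this has probability at most
$$
\binom{2k}k\Big/\binom{m+k}k\le\Bigl(\frac{2k}m\Bigr)^k\le\Bigl(\frac p2\Bigr)^k .
$$
By Step 1, the same event has probability at least $p^k\,\mathbb P(\mathcal N(b,\Theta),X\le k)$. Therefore
$$
\mathbb P(\mathcal N(b,\Theta),\,X\le k)\le2^{-k}.
$$

*Step 3: silent rows prevent alignment.* Fix $Z$ with $|Z|=k$. Let $\mathcal S^Z$ and $N^Z$ be the AGOP and NFM of the deleted network at time $t$. Let $G$ be the $m\times k$ matrix whose columns are the initial rows in $Z$. Then $G$ is Gaussian and independent of $(\mathcal S^Z,N^Z)$. If $Z$ is silent,
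$$
\mathcal S_\ell=\mathcal S^Z,\qquad N_\ell=N^Z+\zeta^2GG^\top .
$$

Without conditioning on silence, apply Lemma 4.1 to $B=\zeta^{-2}N^Z$ and an eigenbasis of $\operatorname{Ran}\mathcal S^Z$. Take
$$
\kappa=k-n-1\ge\frac k2,\qquad\kappa'=m-n-2\ge\frac m2,\qquad e\varepsilon=\Bigl(\frac k{2em}\Bigr)^2 .
$$
Since $e^{-I(\varepsilon)}\le e\varepsilon$, the probability that $md_j\le\varepsilon\sqrt{\kappa\kappa'}$ for some $j$ and some $Z$ is at most
$$
n\Bigl(\frac{em}k\Bigr)^k(e\varepsilon)^{k/2}=n2^{-k}.
$$
Outside this event, every $d_j$ is at least $cp^{5/2}$, because $k\ge pm/8$. Step 2 supplies a silent set $Z$ of size $k$, and (4.1) then gives (7.2). ∎

By (1.1), the right side of (7.2), divided by $\|W_\ell\|_{\rm op}^2$, also bounds the internal commutator from below.

Without weight decay, a sufficiently wide ReLU network with non-sparse activations can therefore align at most polynomially fast in the number of steps. If the activations sweep a bounded total angle, the lower bound does not depend on the number of steps at all. With weight decay, the only exponential factor is $\zeta^2$. It is the discrete counterpart of the rate $e^{-2\lambda t}$ obtained for linear networks in [15].

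## 8. Concluding remarks

Spectral alignment of an interior layer has a sharp entropy cost, and the cost per neuron diverges as the commutator tends to zero. Gradient flow supplies entropy on the same scale, in proportion to the integrated residual. The estimates thus leave room for feature learning to align a few directions approximately, but they exclude exact alignment once the risk decays fast enough.

The results have three limitations. They concern square interior layers with Gaussian initialization, and they say nothing about the input layer or the gate commutator. The constant in Theorem 6.2 deteriorates exponentially with the training budget, so the theorem is consistent with high empirical AGOP–NFM correlations. Finally, Theorem 7.1 uses silent neurons, and it does not decide whether a ReLU network can become aligned after those neurons are pruned.
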